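# RowProx: The Optimal Number of Jacobian Rows for Nonconvex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessimistic bilevel optimization can be recast as a nonconvex problem with many constraints whose values are cheap and whose gradients are expensive. The AdaProx method of Guan, Sow, Lin and Liang accordingly pays for the constraint Jacobian row by row. It offers two solvers, one reading a single row per step and the other reading all rows. We ask how many rows are needed to find an $\epsilon$-KKT point of a smooth problem with $q$ constraints and bounded multipliers, when constraint values are free. With the other parameters fixed, the answer is $\Theta(\min\{q,\epsilon^{-1}\}\,\epsilon^{-1})$ for deterministic algorithms and $\Theta(\min\{q^{2/3},\epsilon^{-1}\}\,\epsilon^{-1})$ for randomized ones, where $\epsilon$ bounds the squared stationarity residual. The randomized rate is attained by a new method, RowProx, which corrects an outdated Jacobian with one sampled row per step. The matching lower bound shows that the exponent $2/3$ cannot be reduced to the $1/2$ available for finite sums.

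## 1. Introduction

In **pessimistic bilevel optimization (PBO)**, a leader guards against the worst optimal response of a follower:

$$\min_{x}\ \max_{y\in\mathcal S(x)} f(x,y),\qquad \mathcal S(x)=\arg\min_{y\in\mathbb R^m} g(x,y).$$

Guan et al. [1] relax the inner problem and replace the maximization by its KKT conditions. This gives a problem of the form

$$\min_{z\in\mathcal Z} f(z)\qquad\text{s.t.}\quad h_i(z)\le 0,\quad i=1,\dots,q, \tag{1}$$

with $z=(x,y,w)$ and $q=2m+3$. All but three of the constraints are entries of $\pm(\nabla_y f-w\nabla_y g)$. One gradient of $f$ and one of $g$ therefore give all of their *values*, whereas the *gradient* of each is a separate row of second derivatives.

Their AdaProx method treats (1) as a generic constrained problem, and they count the two costs separately [1, Table 1]. The switching gradient (SG) solver reads at most one Jacobian row per step but takes many steps. The primal-dual (PD) solver takes fewer steps but reads all $q$ rows in each. Which one is cheaper depends on $q$ and on the accuracy. This comparison raises a question:

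> *If all constraint values are free, how many Jacobian rows does an approximate KKT point cost? Can any method beat both the one-row approach and the all-rows approach?*

We determine this number up to constant factors. No deterministic method beats both approaches, but a randomized one does.

### 1.1. Main Contributions

**Algorithmic design.** We propose RowProx, which uses $O(q+q^{2/3}/\epsilon)$ rows and the same order of value queries. The best earlier bound we know of is $O(\min\{q/\epsilon,1/\epsilon^2\})$. At the crossover $q=1/\epsilon$, the cost falls from $\epsilon^{-2}$ to $\epsilon^{-5/3}$.

**Randomized lower bound.** We show that the better of RowProx and the subgradient method is optimal among all randomized algorithms. This holds for every dimension-independent budget of value queries. The proof uses a new construction in which each constraint is reused to hide many different directions.

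**Deterministic lower bound.** We show that $\min\{q/\epsilon,1/\epsilon^2\}$ is optimal for deterministic algorithms. Randomization thus saves a factor of order $q^{1/3}$ whenever $q\le1/\epsilon$.

| Method | Jacobian rows |
|---|---|
| AdaProx-SG, AdaProx-PD [1] | $O(\epsilon^{-3})$, $\ O(q\epsilon^{-2})$ |
| Subgradient methods [4, 5] | $O(\epsilon^{-2})$ |
| Full linearization [2, 3] | $O(q\epsilon^{-1})$ |
| **RowProx** (Theorem 1) | $O(q+q^{2/3}\epsilon^{-1})$ |
| **Every randomized method** (Theorem 2) | $\Omega(\min\{q^{2/3}\epsilon^{-1},\epsilon^{-2}\})$ |
| **Every deterministic method** (Theorem 3) | $\Omega(\min\{q\epsilon^{-1},\epsilon^{-2}\})$ |

Table 1: Rows needed for squared residual $\epsilon$. The cited works use different regularity conditions. The AdaProx entries combine Theorems 1, 2 and 6 of [1].

### 1.2. Related Works

**Nonconvex constrained optimization:** Prox-linear and level-constrained methods use $O(1/\epsilon)$ full Jacobians [2, 3]. Proximally guided subgradient methods use $O(1/\epsilon^2)$ single gradients [4, 5]. Zhang and Sra [7] obtain the smooth rate in $\epsilon$ for piecewise smooth functions with unknown pieces, at a cost that grows with the number of pieces. Shi and Wang [8] prove lower bounds for equality constraints in terms of the conditioning of the Jacobian.

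**Variance reduction:** Correcting a stored gradient by sampling is the idea of SVRG [9]. For a nonconvex *average* of $q$ functions, SVRG uses $O(q+q^{2/3}/\epsilon)$ gradients [10, 11], and recursive estimators improve this to $O(q+\sqrt q/\epsilon)$ [12, 13]. For a *convex* maximum, Carmon et al. [14] combine variance reduction with softmax sampling. That work and [15] count values and gradients separately, but charge each component value. Our upper bound combines the epoch argument of [10, 11] with the model-based analysis of [6] and the averaging of [20].

**Lower bounds:** We use the smooth chains and random directions of Carmon et al. [16]. The closest work is that of Li and Pan [17], who chain max-affine blocks of Nemirovski–Yudin type [18]. They show that weakly convex minimization needs $\Omega(1/\epsilon^2)$ queries in our units, with or without randomization. Their class places no limit on the number of smooth pieces. We also chain max-affine blocks, and our difficulty is to build all of them from only $q$ smooth functions. Our deterministic adversary adapts the finite-sum adversary of Woodworth and Srebro [19].

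## 2. Problem Formulation

We study (1) with a known closed convex set $\mathcal Z$ and a given feasible point $z_1$. Norms are Euclidean unless marked, and $\mathcal N(z;\mathcal Z)$ is the normal cone. Write

$$\operatorname{res}(z,\lambda)=\operatorname{dist}\Big(\nabla f(z)+\sum_i\lambda_i\nabla h_i(z),\,-\mathcal N(z;\mathcal Z)\Big).$$

**Assumption 1.** On $\mathcal Z$, the gradient of $f$ is $L_f$-Lipschitz and that of each $h_i$ is $L_c$-Lipschitz. All these gradients have norm at most $G\in(0,\infty]$. Moreover, $f(z_1)-\inf_{\mathcal Z}f\le\Delta$.

**Assumption 2.** If $z\in\mathcal Z$ is infeasible, $\lambda\ge0$ is supported on the most violated constraints at $z$, and $\operatorname{res}(z,\lambda)\le1$, then $\|\lambda\|_1\le B$.

Assumption 2 bounds the approximate multipliers of the relaxed problems $h\le\tau$ with $\tau>0$. It plays the role of [1, Assumption 3] but does not refer to any algorithm. For example, suppose that at infeasible points every convex combination of the most violated constraints' gradients has distance at least $\sigma$ from $-\mathcal N(z;\mathcal Z)$. Then it holds with $B=(G+1)/\sigma$.

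We use the solution concept of [1].

**Definition 1.** A point $\hat z\in\mathcal Z$ is an *$\epsilon$-KKT point* if some $z\in\mathcal Z$ and $\lambda\ge0$ satisfy

$$\|z-\hat z\|^2\le\epsilon,\qquad \max_i h_i(z)\le\epsilon,\qquad \sum_i|\lambda_ih_i(z)|\le\epsilon,\qquad \operatorname{res}(z,\lambda)^2\le\epsilon .$$

### 2.1. Row Complexity

An algorithm may make two kinds of adaptive queries at points $z\in\mathcal Z$.

- A **value query** returns $f(z)$, $\nabla f(z)$ and all of $h_1(z),\dots,h_q(z)$.
- A **row query** $(z,i)$ returns $\nabla h_i(z)$.

Other computation is free. For the PBO reformulation, this model treats the regularized inner value function and its gradient as exact. They involve no second derivatives.

Let $\mathcal P(q,\Delta,G)$ be the class of problems, in all dimensions, that satisfy Assumptions 1 and 2 with the normalization $L_f=L_c=1$ and $B=2$.

**Definition 2.** $\mathsf R(\epsilon)$ is the least $N$ for which there are a finite $V$ and a randomized algorithm with the following property. On every problem in $\mathcal P(q,\Delta,G)$, it makes at most $N$ row queries and $V$ value queries, and returns an $\epsilon$-KKT point with probability at least $1/2$. The quantity $\mathsf D(\epsilon)$ is defined in the same way for deterministic algorithms.

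## 3. Row-Sampled Proximal Method

Let $L=\max\{1,\,L_f+(B+1)L_c\}$. We work with the exact penalty

$$F=\max_{0\le i\le q}F_i,\qquad F_0=f,\qquad F_i=f+(B+1)h_i .$$

At iteration $k$ we approximately minimize over $\mathcal Z$ the function

$$\Psi_k=\max_i\Psi_{k,i},\qquad \Psi_{k,i}(z)=F_i(z)+L\|z-z_k\|^2 .$$

Each $\Psi_{k,i}$ is $L$-strongly convex and has a $3L$-Lipschitz gradient. Let $z_k^*$ be the minimizer of $\Psi_k$.

---

**Algorithm 1** Row-Sampled Proximal (RowProx) Method

**Input:** $z_1$ and $K$. Set $p=\lceil q^{1/3}\rceil$, $S=6480p^2$ and $\eta_s=\frac{4}{L(s+1296)}$.

**For** $k=1,\dots,K$:

1. If $p$ divides $k-1$, set $\bar z=z_k$ and query $\nabla f$ and all $q$ rows at $\bar z$.
2. Form $A_i=\nabla\Psi_{k,i}(\bar z)$ from the stored rows, and set $u_0=z_k$.
3. For $s=0,\dots,S-1$:
   - Make a value query at $u_s$. With $\pi$ ranging over probability vectors, compute a saddle point $(v_s,\pi_s)$ of
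   $$\min_{v\in\mathcal Z}\max_{\pi}\ \sum_{i=0}^q\pi_i\big[\Psi_{k,i}(u_s)+\langle A_i,v-u_s\rangle\big]+\frac{\|v-u_s\|^2}{2\eta_s}.$$
   - Draw $i\sim\pi_s$, query row $i$ at $u_s$ if $i\ne0$, and set
   $$u_{s+1}=\Pi_{\mathcal Z}\big(v_s-\eta_s(\nabla\Psi_{k,i}(u_s)-A_i)\big).$$
4. Let $z_{k+1}$ be the average of the $v_s$ with weights proportional to $s+1295$.

**Output:** $z_{\hat k}$, with $\hat k$ uniform on $\{1,\dots,K\}$.

---

**Challenge and design:** An average has fixed weights, but the weights that matter in a maximum can change abruptly. Two features handle this.

- **Fresh values with old slopes.** The model uses the current value of every constraint. Its error at $v$ is then only $O(L\|u_s-\bar z\|\|v-u_s\|+L\|v-u_s\|^2)$.
- **Sampling from the model's multipliers.** The weights $\pi_s$ are fixed before the row is drawn, so the correction is unbiased for those weights. Its size depends on the distance to $\bar z$ and not on $G$.

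## 4. Theoretical Results

### 4.1. Upper Bounds

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\epsilon\le1$. With $K=\lceil32L\Delta/\epsilon\rceil$, RowProx returns an $\epsilon$-KKT point with probability at least $1/2$. Its total number of row and value queries is*

$$O\big(q+q^{2/3}L\Delta/\epsilon\big).$$

The bound does not involve $G$. The witness $z$ in Definition 1 is exactly feasible and satisfies exact complementarity. The proof is in Appendix A.

For comparison, Appendix B derives the two known rates [3, 5] under our assumptions.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $\epsilon\le1$. Deterministic algorithms find an $\epsilon$-KKT point with $O(q\lceil L\Delta/\epsilon\rceil)$ queries, and with $O(\lceil (B+2)^2G^2/\epsilon\rceil\lceil L\Delta/\epsilon\rceil)$ queries.*

### 4.2. Lower Bounds

For a small absolute constant $c_0>0$, we consider the range

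$$q\ge256,\qquad G\ge\max\{2,\sqrt\Delta\},\qquad 0<\epsilon\le c_0\min\{1,\Delta\}. \tag{2}$$

All implied constants below are absolute.

**Theorem 2.** *Under (2), $\ \mathsf R(\epsilon)=\Omega\big(\min\{q+q^{2/3}\Delta/\epsilon,\ G^2\Delta/\epsilon^2\}\big)$.*

**Technical challenge:** After rescaling, the algorithm must pass $T\asymp\Delta/\epsilon$ stages. We hide the exit of each stage in $\kappa^2$ constraints with orthogonal gradients of length $\kappa$, so that a constant fraction of them must be read. Using new constraints for every stage would only prove a bound of order $q$. The constraints must therefore be reused.

Smoothness allows a gradient of length $\kappa$ to be replaced only over a distance of order $\kappa$. However, $\kappa$ orthogonal stages cover a distance of only $\sqrt\kappa$. We add a *clock* coordinate, which two extra constraints force to advance by one unit per stage. Each constraint can then be renewed every $O(\kappa)$ stages. Hence $q\asymp\kappa^3$ constraints suffice, and each stage costs $\kappa^2\asymp q^{2/3}$ rows. Appendices C and D give the proof, including the fact that the clock creates no spurious stationary points.

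**Theorem 3.** *Under (2), $\ \mathsf D(\epsilon)=\Omega\big(\min\{q\Delta/\epsilon,\ G^2\Delta/\epsilon^2\}\big)$.*

The proof is in Appendices C and E.

### 4.3. Tight Row Complexity

The upper and lower bounds match.

**Corollary 1.** *Under (2),*

$$\mathsf R(\epsilon)=\Theta\Big(\min\Big\{q+\frac{q^{2/3}\Delta}{\epsilon},\ \frac{G^2\Delta}{\epsilon^2}\Big\}\Big),\qquad \mathsf D(\epsilon)=\Theta\Big(\min\Big\{\frac{q\Delta}{\epsilon},\ \frac{G^2\Delta}{\epsilon^2}\Big\}\Big).$$

For fixed $\Delta$ and finite $G$, deterministic methods gain nothing over the subgradient rate once $q\gtrsim\epsilon^{-1}$. Randomized methods keep an advantage until $q\asymp\epsilon^{-3/2}$.

Our hard problems are epigraph forms of a maximum of $q$ smooth functions. So in the nonconvex setting a maximum needs polynomially more component gradients than an average [12, 13], even when all component values are free.

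## 5. Conclusion and Future Work

We have determined the cost of an $\epsilon$-KKT point in the row-counting model suggested by AdaProx. The choice between one row and all rows is optimal for deterministic methods, while the optimal randomized exponent is $2/3$.

The results have two limits. First, they count queries. RowProx stores a Jacobian and solves a convex model at each step, so its arithmetic cost needs separate study. Second, the lower bounds concern the general class (1), with $\mathcal Z$ a product of balls and intervals. This class covers PBO with functional constraints at the outer level. The bounds do not restrict methods that exploit the special form of the reformulated constraints, for example through Hessian-vector products or the first-order scheme of [21].

# Appendix

Let $\Phi=\max_i\Phi_i$ be a finite maximum of smooth functions on a closed convex set $\mathcal X$. A piece is *active* at $\theta$ if it attains the maximum there. We call $\theta$ **$\eta$-critical** if some probability vector $\pi$ supported on the active pieces satisfies

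$$\operatorname{dist}\Big(\sum_i\pi_i\nabla\Phi_i(\theta),\,-\mathcal N(\theta;\mathcal X)\Big)\le\eta .$$

By first-order optimality, a minimizer $\theta'$ of $\Phi+L\|\cdot-\theta\|^2$ over $\mathcal X$ is $2L\|\theta'-\theta\|$-critical for $\Phi$.

## A. Proof of Theorem 1

### A.1. Supporting Lemmas

Write $r_k=\|z_k-z_k^*\|^2$. Since $\Psi_k(z_k)=F(z_k)$, strong convexity gives

$$\Psi_k(z_k^*)\le F(z_k)-\tfrac L2r_k. \tag{3}$$

Also $F(z_1)-\inf_{\mathcal Z} F\le\Delta$, because $z_1$ is feasible and $F\ge f$.

**Lemma 1.** *If $4L^2r_k\le\epsilon\le1$, then $z_k$ is an $\epsilon$-KKT point.*

*Proof.* The point $z_k^*$ is $\sqrt\epsilon$-critical for $F$, with some weights $\pi$. Put $\lambda_i=(B+1)\pi_i$ for $i\ge1$. Then $\operatorname{res}(z_k^*,\lambda)\le\sqrt\epsilon\le1$.

If $z_k^*$ were infeasible, $F_0$ would be inactive. Then $\lambda$ would be supported on the most violated constraints with $\|\lambda\|_1=B+1$, contradicting Assumption 2. So $z_k^*$ is feasible, and every active $i\ge1$ has $h_i(z_k^*)=0$. Finally, $r_k\le\epsilon$ because $L\ge1$. ∎

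**Lemma 2.** *Conditionally on the history before the $k$th inner loop,*

$$\mathbb E\big[\Psi_k(z_{k+1})-\Psi_k(z_k^*)\big]\le\frac{1620L}{S}\big(r_k+\|z_k-\bar z\|^2\big).$$

*Proof.* Consider one inner step and drop the indices $k$ and $s$. Put $d=v-u$ and $E_i=\nabla\Psi_i(u)-A_i$. Then $\|E_i\|\le\zeta:=3L\|u-\bar z\|$.

Optimality of $v$ gives $\langle d+\eta\sum_i\pi_iA_i,\,z^*-v\rangle\ge0$, and hence

$$\|v-z^*\|^2\le\|u-z^*\|^2-\|d\|^2+2\eta\sum_i\pi_i\langle A_i,z^*-v\rangle .$$

The projection is nonexpansive, so the next iterate $u^+$ satisfies

$$\mathbb E_i\|u^+-z^*\|^2\le\|v-z^*\|^2+2\eta\sum_i\pi_i\langle E_i,z^*-v\rangle+\eta^2\zeta^2 .$$

With $J=\sum_i\pi_i\nabla\Psi_i(u)$, these combine to

$$\mathbb E_i\|u^+-z^*\|^2\le\|u-z^*\|^2-\|d\|^2+2\eta\langle J,z^*-u\rangle-2\eta\langle J,d\rangle+\eta^2\zeta^2. \tag{4}$$

Strong convexity of the pieces gives

$$\sum_i\pi_i\Psi_i(u)+\langle J,z^*-u\rangle\le\Psi(z^*)-\tfrac L2\|u-z^*\|^2 .$$

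The weights $\pi$ maximize the model at $v$, so

$$\sum_i\pi_i\Psi_i(u)+\langle J,d\rangle\ \ge\ \max_i\big[\Psi_i(u)+\langle A_i,d\rangle\big]-\zeta\|d\|\ \ge\ \Psi(v)-2\zeta\|d\|-\tfrac{3L}2\|d\|^2 .$$

Substitute both bounds into (4). Since $\eta L\le1/324$, we have $-(1-3\eta L)\|d\|^2+4\eta\zeta\|d\|\le8\eta^2\zeta^2$. Therefore

$$\mathbb E_i\|u^+-z^*\|^2\le(1-\eta L)\|u-z^*\|^2-2\eta\big(\Psi(v)-\Psi(z^*)\big)+9\eta^2\zeta^2 .$$

Let $\rho=\|z^*-\bar z\|$. Then $9\eta^2\zeta^2\le162\eta^2L^2(\|u-z^*\|^2+\rho^2)$, and $162\eta^2L^2\le\eta L/2$.

Now put $j=s+1296$, $\alpha_s=\mathbb E\|u_s-z^*\|^2$ and $\delta_s=\mathbb E[\Psi(v_s)-\Psi(z^*)]$. We have shown that

$$\alpha_{s+1}\le\Big(1-\frac2j\Big)\alpha_s-\frac{8}{Lj}\delta_s+\frac{2592}{j^2}\rho^2 .$$

Multiplying by $j(j-1)$ and telescoping gives

$$\frac8L\sum_{s=0}^{S-1}(s+1295)\,\delta_s\le1296^2\,r_k+2592\,S\rho^2 .$$

The weights sum to at least $S^2/2$, and $S\ge1296$. By convexity, the expected error of $z_{k+1}$ is at most $\frac LS(324r_k+648\rho^2)$. The claim follows from $\rho^2\le2r_k+2\|z_k-\bar z\|^2$. ∎

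### A.2. Proof of Theorem 1

Let $d_k=\|z_{k+1}-z_k\|$, and let $\bar z_k$ be the stored point at iteration $k$. We have $\Psi_k(z_{k+1})=F(z_{k+1})+Ld_k^2$ and $1620/S=1/(4p^2)$. So (3) and Lemma 2 give

$$\mathbb E\big[F(z_{k+1})+Ld_k^2+\tfrac L2r_k\big]\le\mathbb E F(z_k)+\frac{L}{4p^2}\,\mathbb E\big[r_k+\|z_k-\bar z_k\|^2\big].$$

The stored point is fewer than $p$ iterations old. By Cauchy–Schwarz, $\sum_{k\le K}\|z_k-\bar z_k\|^2\le p^2\sum_{k\le K}d_k^2$. After summing over $k$, this term is absorbed by the left side, and we obtain

$$\frac L4\sum_{k=1}^K\mathbb E\,r_k\le\Delta .$$

Hence $\mathbb E[4L^2r_{\hat k}]\le16L\Delta/K\le\epsilon/2$. Markov's inequality and Lemma 1 give the success probability. The number of queries is $O(q\lceil K/p\rceil+KS)=O(q+q^{2/3}K)$. ∎

## B. Proof of Proposition 1

Let $K=\lceil16L\Delta/\epsilon\rceil$. Suppose each iteration produces $z_{k+1}$ with

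$$F(z_{k+1})\le\Psi_k(z_k^*)+\epsilon/(16L). \tag{5}$$

Return the $z_k$ for which $F(z_k)-F(z_{k+1})$ is smallest. By (3), it satisfies $\frac L2r_k\le\Delta/K+\epsilon/(16L)$. Thus $4L^2r_k\le\epsilon$, and Lemma 1 applies. There are two ways to obtain (5).

*All rows.* Minimize $\max_i[F_i(z_k)+\langle\nabla F_i(z_k),z-z_k\rangle]+\frac L2\|z-z_k\|^2$ over $\mathcal Z$. This function lies between $F$ and $\Psi_k$, so its minimizer satisfies (5).

*One row.* The function $F$ is $G'$-Lipschitz with $G'=(B+2)G$. Hence $z_k^*$ lies within $G'/L$ of $z_k$. On the intersection of that ball with $\mathcal Z$, the gradients of the $\Psi_{k,i}$ have norm at most $3G'$.

For an $L$-strongly convex function with subgradients bounded by $M$, the averaged projected subgradient method has error at most $2M^2/(L(S+1))$ after $S$ steps [20]. So $\lceil288G'^2/\epsilon\rceil$ steps give (5). Each uses one value query and at most one row. ∎

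## C. Reduction to Finite Maxima

Let $C\ge1$ be an absolute constant, large enough for the constructions in Appendices D and E. Set $c_0=(4800C)^{-2}$ and

$$\mu=600C\sqrt\epsilon,\qquad T=\Big\lfloor\frac{\Delta}{16\mu^2}\Big\rfloor,\qquad n_G=\frac{G^2}{16\mu^2}.$$

Under (2), we have $n_G\ge T\ge4$, $T\asymp\Delta/\epsilon$ and $n_G\asymp G^2/\epsilon$.

Let $\Phi$ be a maximum of at most $q$ pieces on a closed convex set $\mathcal X\ni0$. We call it **admissible** if:

- $\Phi(0)\le0$ and $\Phi\ge-4T$ on $\mathcal X$;
- for some $n\le n_G$, every piece has a $C$-Lipschitz gradient of norm at most $C(\sqrt n+\sqrt T)$ on $\mathcal X$.

Put $\tilde\Phi_i(\theta)=\frac{\mu^2}{C}\Phi_i(\theta/\mu)$ and consider

$$\min_{(\theta,s)\in\mu\mathcal X\times[-\Delta,\infty)} s\qquad\text{s.t.}\quad\tilde\Phi_i(\theta)-s\le0\ \text{ for all }i, \tag{6}$$

started at $(0,0)$. Repeat a constraint if needed to have exactly $q$. A value query to (6) reveals only the values of the pieces, and a row query reveals the gradient of one piece.

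**Lemma 3.** *If $\Phi$ is admissible, then (6) belongs to $\mathcal P(q,\Delta,G)$. If $(\hat\theta,\hat s)$ is an $\epsilon$-KKT point of (6), then $\hat\theta/\mu$ is at distance less than $1/4$ from a $\frac1{100}$-critical point of $\Phi$.*

*Proof.* Each $\nabla\tilde\Phi_i$ is $1$-Lipschitz with norm at most $\mu(\sqrt n+\sqrt T)\le G/2$. Since $G\ge2$, Assumption 1 holds. Normal vectors have nonpositive $s$-component, so $\operatorname{res}\ge\|\lambda\|_1-1$. This gives Assumption 2 with $B=2$.

Let $(\theta,s)$ and $\lambda$ be the witnesses in Definition 1. Then $s\ge\tilde\Phi(\theta)-\epsilon\ge-\Delta/4-\epsilon>-\Delta$. The $s$-component of the residual therefore gives $\|\lambda\|_1\ge1-\sqrt\epsilon\ge1/2$.

Put $\pi=\lambda/\|\lambda\|_1$. Approximate complementarity and feasibility give

$$\sum_i\pi_i\tilde\Phi_i(\theta)\ge s-2\epsilon\ge\tilde\Phi(\theta)-3\epsilon .$$

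Let $\theta'$ minimize $\tilde\Phi+\|\cdot-\theta\|^2$ over $\mu\mathcal X$, and let $d=\|\theta'-\theta\|$. The residual bound and smoothness give

$$\tilde\Phi(\theta')\ge\sum_i\pi_i\tilde\Phi_i(\theta')\ge\tilde\Phi(\theta)-3\epsilon-2\sqrt\epsilon\,d-\tfrac12d^2 .$$

Strong convexity gives $\tilde\Phi(\theta)\ge\tilde\Phi(\theta')+\frac32d^2$. Together these yield $d^2\le3\epsilon+2\sqrt\epsilon\,d$, so $d\le3\sqrt\epsilon$.

Thus $\theta'$ is $6\sqrt\epsilon$-critical for $\tilde\Phi$ and lies within $4\sqrt\epsilon$ of $\hat\theta$. Rescaling proves the claim, since $6C\sqrt\epsilon/\mu=1/100$ and $4\sqrt\epsilon/\mu<1/4$. ∎

Both constructions use a fixed smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,\frac14]$, $\psi=1$ on $[\frac12,\infty)$ and $\psi'\le5$.

## D. Proof of Theorem 2

### D.1. The Hard Instance

Let

$$\kappa=\Big\lfloor\min\Big\{\sqrt{n_G},\ \max\big\{(q/32)^{1/3},\,(q/(2T))^{1/2}\big\}\Big\}\Big\rfloor\ge2,\qquad n=\kappa^2 .$$

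A point $\theta\in\mathcal X$ consists of a clock $t\in\mathbb R$ and two blocks for each stage $r=1,\dots,T$:

- $y_r$, in the unit ball of $\mathbb R^D$;
- $x_r=(x_{r,1},\dots,x_{r,n})$, in the unit ball of $(\mathbb R^D)^n$.

The instance is determined by hidden unit vectors $w_r,w_{r,j}\in\mathbb R^D$. Put

$$a_r=\langle w_r,y_r\rangle,\qquad c_{r,j}=\langle w_{r,j},x_{r,j}\rangle,\qquad b_r=\frac1\kappa\sum_{j=1}^nc_{r,j}.$$

These numbers lie in $[-1,1]$, and $\sum_jc_{r,j}^2\le1$. By convention, $a_0=b_0=1$ and $a_{T+1}=0$. Define the chain $U$ and the progress counter $\nu$ by

$$P_r=\psi(a_{r-1})\psi(b_{r-1})+\psi(a_{r+1}),\qquad U=-\sum_{r=1}^TP_r(1+a_r),\qquad \nu=\sum_{r=1}^T\psi\big(a_r-\tfrac14\big).$$

All factors in $-U$ are nonnegative and nondecreasing on $\mathcal X$. Hence

$$\partial U/\partial a_r\le-P_r,\qquad\partial U/\partial b_r\le0. \tag{7}$$

Stage $r$ is guarded by the functions

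$$\ell_{r,j}=\frac34-\frac{(t-r)^2}{16}-\kappa c_{r,j},\qquad j=1,\dots,n .$$

We pack the guards of many stages into one function. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. For $1\le g\le\min\{16\kappa,T\}$ and $1\le j\le n$, let

$$H_{g,j}=-\kappa^2+\sum_{\substack{1\le r\le T\\ r\equiv g\ (\mathrm{mod}\ 16\kappa)}}\chi\Big(\frac{t-r}{4\kappa}\Big)\big(\kappa^2+\ell_{r,j}\big).$$

Also let $H_0=0$ and $H_\pm=\pm(t-\nu)-1$. The pieces of $\Phi$ are $U+H_0$, $U+H_\pm$ and all $U+H_{g,j}$.

For each $t$, at most one summand of $H_{g,j}$ is nonzero. There are two cases.

- **(H1)** If $|t-r|\le4\kappa$ for a stage $r\equiv g$, then $H_{g,j}$ has the same value and gradient as $\ell_{r,j}$.
- **(H2)** Otherwise, $H_{g,j}\le-\kappa^2+\frac34+\kappa<0$.

### D.2. Supporting Lemmas

**Lemma 4.** *$\Phi$ is admissible.*

*Proof.* There are $3+\kappa^2\min\{16\kappa,T\}\le3+q/2\le q$ pieces. At the origin, $U=-1$ and every $H$ is at most $3/4$. Everywhere on $\mathcal X$, $\Phi\ge U\ge-4T$.

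The numbers $a_r$ and $b_r$ are coordinates of $\theta$ along orthonormal vectors. Each summand of $U$ or $\nu$ involves at most four of them and has bounded derivatives on $\mathcal X$. Each coordinate occurs in at most three summands. So $U$ and $\nu$ have Hessians of norm $O(1)$ and gradients of norm $O(\sqrt T)$.

On the support of its cutoff, $\kappa^2+\ell_{r,j}$ has value $O(\kappa^2)$, gradient $O(\kappa)$ and Hessian $O(1)$. The first two derivatives of the cutoff are $O(1/\kappa)$ and $O(1/\kappa^2)$. By the product rule, $H_{g,j}$ has gradient $O(\kappa)$ and Hessian $O(1)$. ∎

**Lemma 5.** *Every $\frac1{100}$-critical point of $\Phi$ has $a_T\ge\frac12$.*

*Proof.* Put $\eta=1/100$. Let $\pi$ be the weights and $\Gamma=\sum_i\pi_i\nabla\Phi_i(\theta)$. Choose $e\in\Gamma+\mathcal N(\theta;\mathcal X)$ with $\|e\|\le\eta$. Since $\mathcal X$ is a product, $\Gamma_t=e_t$, and

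$$\langle\Gamma_{x_r},x_r'-x_r\rangle\ge-2\|e_{x_r}\|,\qquad\langle\Gamma_{y_r},y_r'-y_r\rangle\ge-2\eta \tag{8}$$

for all $x_r'$ and $y_r'$ in their unit balls.

*Step 1: every $H$ is nonpositive.* An active piece has $H\ge H_0=0$. By (H1) and (H2), an active piece $(g,j)$ corresponds to a unique stage $r$, and $\ell_{r,j}\ge0$. Write $\pi_{r,j}$ for its weight, set $\pi_{r,j}=0$ for all other pairs, and let $\Lambda_r=\sum_j\pi_{r,j}$.

In (8), take $x'_{r,j}=w_{r,j}/\kappa$. This is a unit vector $x_r'$ with $c'_{r,j}=1/\kappa$ and $b_r'=1$. Using (7), we get

$$2\|e_{x_r}\|\ \ge\ \sum_j\pi_{r,j}(1-\kappa c_{r,j})\ \ge\ \Lambda_r\,\frac{4+(t-r)^2}{16},$$

where the last step uses $\ell_{r,j}\ge0$. Comparison with an integral gives $\sum_{r\in\mathbb Z}(4+(t-r)^2)^{-1}<9/4$. By Cauchy–Schwarz,

$$\sum_r\Lambda_r\sqrt{4+(t-r)^2}\ \le\ 32\sum_r\frac{\|e_{x_r}\|}{\sqrt{4+(t-r)^2}}\ \le\ 48\eta .$$

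In particular, $\sum_r\Lambda_r\le24\eta$ and $\sum_r\Lambda_r|t-r|/8\le6\eta$.

The clock component is $e_t=\pi_+-\pi_--\sum_r\Lambda_r(t-r)/8$. Since $H_++H_-=-2$, at most one of $\pi_\pm$ is nonzero. Hence $\pi_++\pi_-\le7\eta$, and $\pi_0\ge1-31\eta>0$. So $U+H_0$ is active, which means that every $H$ is nonpositive.

*Step 2: $P_r\ge1$ implies $a_r\ge\frac34$.* We have $\Gamma_{y_r}=-\gamma_rw_r$, where

$$\gamma_r=-\frac{\partial U}{\partial a_r}+(\pi_+-\pi_-)\,\psi'\big(a_r-\tfrac14\big)\ge P_r-35\eta .$$

Taking $y_r'=w_r$ in (8) gives $\gamma_r(1-a_r)\le2\eta$, which proves the claim.

*Step 3: the chain is complete.* Since $P_1\ge1$, we have $a_1\ge\frac34$. Let $R$ be the largest index with $a_R\ge\frac12$. The term $\psi(a_{r+1})$ in $P_r$, Step 2 and downward induction give $a_r\ge\frac34$ for all $r<R$. Therefore $R-1\le\nu\le R$.

By Step 1, $|t-\nu|\le1$, so $|t-R|\le2$. Then (H1) and Step 1 give $\ell_{R,j}\le0$, and hence $\kappa c_{R,j}\ge\frac12$ for every $j$. Thus $b_R\ge\frac12$.

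If $R<T$, it follows that $P_{R+1}\ge1$ and $a_{R+1}\ge\frac34$. This contradicts the choice of $R$. ∎

**Lemma 6.** *Consider a randomized algorithm that makes at most $V$ value queries and at most $N\le(T-1)n/64$ row queries in $\mathcal X$. Put $Q=N+V+1$ and $D=192\,Tn(n+1)Q$. Draw the hidden vectors independently and uniformly from the unit sphere. Then the output satisfies $a_T\le\frac14$ with probability at least $2/3$.*

*Proof.* Treat the output as a final value query. We strengthen the oracle. At every query it reports all $a_r$ and $c_{r,j}$. At a row query it also *discloses* the following vectors:

- (a) $w_{r,j}$, if the requested piece is $(g,j)$, $r\equiv g$ and $|t-r|<8\kappa$;
- (b) all of $w_{r,1},\dots,w_{r,n}$, for each stage $r$ with $b_r>\frac14$;
- (c) $w_r$, for each stage $r$ with $a_r>\frac14$, or $a_{r+1}>\frac14$, or $\min\{a_{r-1},b_{r-1}\}>\frac14$.

Rule (a) discloses at most one vector per row query.

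This information determines the true answer. The values depend only on $t$ and the reported numbers. So do the coefficients of the requested gradient along the clock and the hidden vectors, and the coefficient of every vector not listed is zero.

*Undisclosed vectors stay nearly orthogonal.* Put $\tau=1/(8\kappa)$. Let $\mathcal E$ be the event that, at every query, each previously undisclosed vector has inner product at most $\tau$ in absolute value with its block.

Fix one hidden vector $w$, and condition on the random seed and on all the other hidden vectors. Until $w$ is disclosed, the run depends on it only through the reported inner products. We can therefore choose orthonormal vectors $o_1,\dots,o_Q$ with two properties:

- $o_i$ is a function of $\langle w,o_1\rangle,\dots,\langle w,o_{i-1}\rangle$;
- if $w$ is undisclosed before query $i$, its block of that query lies in the span of $o_1,\dots,o_i$.

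To do so, apply Gram–Schmidt, and use any fixed measurable rule when no new direction is required.

Given the first $i-1$ inner products, the remaining component of $w$ is uniform on a sphere in the orthogonal complement. By induction, $(\langle w,o_i\rangle)_{i\le Q}$ has the law of the first $Q$ coordinates of $w$. Its expected squared norm is $Q/D$. Query blocks have norm at most one, so Markov's inequality and a union bound give

$$\Pr(\mathcal E^c)\le\frac{T(n+1)Q}{D\tau^2}=\frac13 .$$

*Each stage costs $n/64$ rows.* Assume $\mathcal E$. Fix $r\ge1$, and consider the first query at which $b_r>\frac14$. Rule (b) has not yet applied to $r$. Suppose rule (a) has previously disclosed $l$ of the vectors $w_{r,j}$. Since $\sum_jc_{r,j}^2\le1$,

$$\frac14<b_r\le\frac{\sqrt l}{\kappa}+\kappa\tau=\frac{\sqrt l}\kappa+\frac18 .$$

Hence $l>n/64$.

*No stage can be skipped.* Let $R$ be the largest index for which $w_R$ has been disclosed, with $R=0$ initially. On $\mathcal E$, the next query has $a_r<\frac14$ for all $r>R$. So rule (c) can increase $R$ only by one, and only at a query with $b_R>\frac14$.

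If the output has $a_T>\frac14$, then $w_T$ was disclosed. Each of $b_1,\dots,b_{T-1}$ must then have exceeded $\frac14$ at some query. So rule (a) disclosed more than $(T-1)n/64$ vectors, which is impossible. ∎

### D.3. Proof of Theorem 2

By Lemmas 3–5, problem (6) lies in $\mathcal P(q,\Delta,G)$, and each of its $\epsilon$-KKT points has $a_T(\hat\theta/\mu)>\frac14$. Its domain and starting point do not depend on the hidden vectors.

By Lemma 6, an algorithm with at most $(T-1)\kappa^2/64$ row queries succeeds with probability at most $1/3$ on the random instance. The same then holds on some fixed instance. Finally,

$$(T-1)\kappa^2\asymp\min\big\{Tn_G,\ \max\{Tq^{2/3},q\}\big\},$$

which is the stated bound. ∎

## E. Proof of Theorem 3

**The instance.** Let $n=\lfloor\min\{q,n_G\}\rfloor\ge2$. The variables are $y_1,\dots,y_T$ in unit balls of $\mathbb R^D$, and $t\in\mathbb R^n$ with mean $\bar t$. As before, $a_r=\langle w_r,y_r\rangle$ for hidden unit vectors $w_r$, and $a_0=1$.

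Take hidden bits $\omega_{r,j}\in\{0,1\}$ with $\sum_j\omega_{r,j}\ge n/2$ for each $r$. Define

$$\Phi_j=-\sum_{r=1}^T\psi(a_{r-1})(1+\omega_{r,j}a_r)-\sqrt n\,(t_j-\bar t),\qquad j=1,\dots,n .$$

We have $\Phi(0)=-1$ and $\Phi\ge\frac1n\sum_j\Phi_j\ge-2T$. The derivative bounds follow as in Lemma 4. So $\Phi$ is admissible.

**Critical points.** Consider an $\eta$-critical point with $\eta=1/100$ and weights $\pi$. The $t$-component of the residual gives

$$\|\pi-\mathbf 1/n\|_1\le\sqrt n\,\|\pi-\mathbf 1/n\|\le\eta .$$

Hence $\sum_j\pi_j\omega_{r,j}\ge\frac12-\eta$ for each $r$.

By monotonicity, the weighted gradient in $y_r$ is $-\gamma_rw_r$ with $\gamma_r\ge(\frac12-\eta)\psi(a_{r-1})$. As in (8), $\gamma_r(1-a_r)\le2\eta$. So $a_{r-1}\ge\frac12$ implies $a_r\ge\frac12$, and by induction $a_T\ge\frac12$. By Lemma 3, a successful output has $a_T>\frac14$ after rescaling.

**The adversary.** Take a deterministic algorithm with at most $V$ value queries and at most $N<T\lfloor n/2\rfloor$ row queries. Let $D=V+N+2$. Divide the run into phases, each ending after $\lfloor n/2\rfloor$ row queries.

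During phase $r$, the vectors and bits with index below $r$ are already fixed. Answer all queries in this phase using the functions

$$-\sum_{i<r}\psi(a_{i-1})(1+\omega_{i,j}a_i)-\psi(a_{r-1})-\sqrt n\,(t_j-\bar t). \tag{9}$$

When phase $r$ ends, set $\omega_{r,j}=0$ exactly for the rows $j$ requested in that phase. Choose $w_r$ orthogonal to the $r$th blocks of all queries so far.

The algorithm stops before phase $T$ ends. At that time, fix the remaining bits by the same rule. Choose each remaining $w_r$ orthogonal to the $r$th blocks of all queries and of the output.

Every query in phase $r$ has $a_r=\dots=a_T=0$. So at such a query:

- the summands of $\Phi_j$ beyond the $r$th vanish in a neighborhood;
- the $r$th summand has value $-\psi(a_{r-1})$ for every $j$;
- for a requested row $j$, the $r$th summand is identically $-\psi(a_{r-1})$, because $\omega_{r,j}=0$.

All answers given by (9) therefore agree with the final instance. The output has $a_T=0$, so the algorithm fails. Hence

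$$\mathsf D(\epsilon)\ge T\lfloor n/2\rfloor\asymp\min\{q\Delta/\epsilon,\ G^2\Delta/\epsilon^2\}. \qquad ∎$$
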